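\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On the selection of sequential equilibrium outcomes by diffusive mutations of mixed strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replicator equation for continuous mixed strategies, with mutations described by a small diffusion, in finite extensive games with perfect recall and one population at each information set. In every such game, every limit of stationary solutions for vanishing mutation rate has the outcome of a sequential equilibrium. For games of perfect information with a unique subgame perfect equilibrium, and for a class of games with two simultaneous movers which contains the finitely repeated Prisoner's Dilemma, we also determine the dynamics. If the mutation rate is small, a single stationary solution attracts all solutions. It tends to the backward induction profile as the rate vanishes, and we find the exact order of each mistake. Finally, for games with two actions at each information set and an irreducible Feller mutation process, the first result holds if and only if the process leaves both pure strategies instantaneously.
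\end{abstract}

\section{Introduction}

A game in \textit{extensive form} is played in successive moves. An \textit{information set} collects the situations that the player who has to move cannot tell apart, and a \textit{behavior strategy} prescribes a lottery over the available actions at each information set. A Nash equilibrium does not require good behavior at information sets that are never reached, so it may rest on threats that nobody would want to carry out. \textit{Backward induction}, \textit{subgame perfection} and \textit{sequential equilibrium} \cite{selten,KW} exclude such threats by asking for optimal play at unreached positions too.

It is an old question whether natural selection excludes them as well. A bad action at an information set reached with probability $P$ is opposed by a selective force of order $P$. If individuals carry pure strategies and mutate at rate $D$, costly mistakes have frequency of order $D$, by Haldane's principle \cite{haldane}. After one mistake, therefore, selection is no stronger than mutation. Gale, Binmore and Samuelson \cite{GBS} showed that incredible threats can then persist for arbitrarily small $D$; see \cite{BS,CS,NS} for related negative results. Limits of stationary states of the replicator-mutator equation are Nash equilibria \cite{BBA}, but their outcomes need not be subgame perfect.

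The closest positive results give up the proportionality between selection and $P$. Hart \cite{hart}, Kuzmics \cite{kuzmics} and Gorodeisky \cite{gorodeisky} obtained backward induction in generic games of perfect information, with one large finite population at each node. In their Markov chains a better action is adopted at a rate that does not shrink with its expected advantage. For imperfect information, McKelvey and Palfrey \cite{MP} obtained sequential equilibria as limits of a static model in which agents respond to payoffs conditional on their information set. In Selten's evolutionary theory \cite{selten83} the mistakes are imposed from outside.

Here we keep selection proportional to the payoffs actually earned, and let individuals inherit mixed strategies. This is the model of Boccabella, Natalini and Pareschi \cite{BNP}, who close their paper by proposing to describe mutations by a diffusion on the simplex. For $2\times2$ games the diffusive equation had been considered by Ruijgrok and Ruijgrok \cite{RR}, who found stationary profiles of Airy type and of width $D^{1/3}$. We place one such population at each information set, as Hart does at each node, and obtain three results.

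First, in every finite extensive game with perfect recall, every limit of stationary solutions as $D\to0$ has the outcome of a sequential equilibrium (Theorem \ref{th:seq}). No genericity is needed, and the ratios between the mutation rates of the populations may be any fixed numbers. The reason is that at an information set reached with probability $P\gg D$, every action has frequency at least of order $(D/P)^{1/3}$. What follows the action is thus reached with probability at least of order $P^{2/3}D^{1/3}$, which is again much larger than $D$.

Second, we consider games with observed actions and at most two simultaneous movers which are strictly solvable by backward induction. These include all generic games of perfect information. For small $D$ there is exactly one stationary solution, it attracts every solution, and it is close to backward induction in every subgame (Theorems \ref{th:asym} and \ref{th:global}). With perfect information, a mistake that follows $k$ earlier mistakes has frequency of exact order $D^{(2/3)^k/3}$. With three simultaneous movers, closeness in every subgame can fail. The main difficulty is that nothing is known in advance about the probabilities $P$, which may oscillate over many orders of magnitude.

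Third, for two actions at each information set, we identify the responsible property of mutation. Among irreducible Feller processes, the first result holds exactly for those which leave both pure strategies instantaneously (Theorem \ref{th:feller}).

Section 2 introduces the model and the basic estimates. Section 3 treats stationary solutions in general games. Section 4 is devoted to the asymptotic behavior and to global stability, with applications to the Ultimatum, Centipede and repeated Prisoner's Dilemma games. Section 5 deals with general mutation processes, and Section 6 lists what remains open.

\section{An integro-differential model for extensive games}

\subsection{Setting of the model}

We fix a finite extensive game with perfect recall. Chance moves are allowed and have positive probabilities. Each information set $I$ has a set $A_I$ of at least two actions, and $\Sx_I$ is the simplex of probability vectors on $A_I$. A \textit{profile} is a family $x=(x_I)$ with $x_I\in\Sx_I$. Its \textit{outcome} is the distribution that it induces on the terminal nodes.

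Let $P_v(x)$ be the probability that the play passes through the node $v$. No play meets an information set twice, so $P_I=\sum_{v\in I}P_v$ is the probability of reaching $I$. Let $va$ be the node that follows $v$ after the action $a$. Let $U_I(v;x)$ be the expected payoff of the owner of $I$ when the play starts at $v$ and follows $x$. For $a\in A_I$ we set
\begin{equation}\label{eq:payoffs}
u_{I,a}(x)=\sum_{v\in I}P_v(x)\,U_I(va;x),\qquad
g_{I,a}(x)=\frac{u_{I,a}(x)}{P_I(x)} .
\end{equation}
The conditional payoffs $g_I$ are defined when $P_I>0$, and are uniformly bounded.

To each $I$ we attach a population with distribution $f_I$ on $\Sx_I$. The game is played by one individual drawn at random from each population, and each of them receives the payoff of the corresponding player. If $x$ is the profile of the population means, an individual of type $p\in\Sx_I$ earns $p\cdot u_I(x)$ plus a term independent of $p$. The evolution in the time $\tau$ is
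\begin{equation}\label{eq:model}
\partial_\tau f_I=D\,\Delta_I f_I+f_I\,(p-x_I)\cdot u_I(x),\qquad
x_I=\int_{\Sx_I}p\,f_I\,dp,
\end{equation}
with Neumann boundary conditions and $D>0$. Here $\Delta_I$ is the Laplacian of an arbitrary, fixed Euclidean norm $|\cdot|$ on the directions of $\Sx_I$. Thus mutations may be anisotropic and may differ between populations. For a symmetric two-player matrix game, with the same norm and initial datum in both populations, (\ref{eq:model}) reduces to the equation proposed in \cite{BNP}.

We recall the notion of sequential equilibrium \cite{KW}. A pair $(x,\mu)$ is \textit{consistent} if there are completely mixed profiles $x^j\to x$ such that $P_v(x^j)/P_I(x^j)\to\mu_v$ for all $I$ and all $v\in I$. By the one-shot deviation principle \cite{HJS}, a consistent pair is a \textit{sequential equilibrium} if and only if, for every $I$,
\begin{equation}\label{eq:oneshot}
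x_I\ \text{ maximizes }\ \sum_{a\in A_I}p_a\sum_{v\in I}\mu_v\,U_I(va;x)\ \text{ over } p\in\Sx_I .
\end{equation}

\subsection{Global existence of the solutions}

From now on we use the time $t=D\tau$. Each population then solves an equation of the form
\begin{equation}\label{eq:single}
\partial_tf=\Delta f+f\,(p-x(t))\cdot w(t),\qquad x(t)=\int_\Sx p\,f\,dp,
\end{equation}
on a simplex $\Sx$ of dimension $d$, with $w=u_I/D$. We write $\|w\|=\max_a|w_a|$, and $n(\chi)$ for the integral of $\chi$ against a measure $n$. The positive constants $c$, $C$, and those implicit in $\asymp$, may depend on the game, on the norms, and on the constant $K$ where there is one. They never depend on $D$ or on the initial data.

Let $X$ be the Brownian motion in $\Sx$ with generator $\Delta$ and normal reflection \cite{tanaka}. For bounded measurable $w$ and any probability measure $f_0$, the solution of (\ref{eq:single}) is understood through the Feynman--Kac formula
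\begin{equation}\label{eq:FK}
f_t=\frac{n_t}{n_t(1)},\qquad
n_t(\chi)=\int f_0(dq)\,\E_q\Big[\chi(X_t)\exp\int_0^tw(s)\cdot X_s\,ds\Big].
\end{equation}
The mean $x(t)$ is continuous, and $f_t$ has a positive density for $t>0$. Adding a function of time to the potential $w\cdot p$ does not change $f$.

\begin{proposition}\label{prop:exist}
For every $D>0$ and all initial probability measures, system (\ref{eq:model}) has a unique global solution. It has at least one stationary solution.
\end{proposition}

\begin{proof}
Replace $w$ in (\ref{eq:FK}) by $w+\theta(\tilde w-w)$. The derivative of $x(t)$ in $\theta$ is the covariance of $X_t$ and $\int_0^t(\tilde w-w)\cdot X_s\,ds$ under a probability measure on paths. Hence $|x(t)-\tilde x(t)|\le C\int_0^t\|w-\tilde w\|\,ds$. Since the $u_I$ are polynomials, Picard iteration on the means gives existence and uniqueness on every bounded interval.

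For constant $w$, the only stationary solution of (\ref{eq:single}) is the positive Neumann eigenfunction of $\Delta+w\cdot p$ with unit mass. Integration shows that its eigenvalue, which is the largest one, equals $w\cdot x$. This eigenvalue is simple, so the mean is a continuous function $M(w)$. Brouwer's theorem applied to $x\mapsto(M_I(u_I(x)/D))_I$ gives a stationary solution.
\end{proof}

\subsection{A priori estimates}

We use two standard consequences of the convexity of $\Sx$.

\begin{description}
\item[(A)] The Neumann heat kernel $k_t$ is symmetric, and for $0<t\le1$
\[
c\,t^{-d/2}e^{-C|p-q|^2/t}\le k_t(p,q)\le C\,t^{-d/2}e^{-c|p-q|^2/t};
\]
see \cite[Chapter 3]{GS}.
\item[(B)] Let $q\in\Sx$, and let $\chi(t,p)$ be a $C^{1,2}$ function which depends on $p$ only through $|p-q|$ and is nondecreasing in it. At the boundary, $p-q$ has nonnegative product with every outward normal. So the reflection term in It\^o's formula for $\chi(t,X_t)$ is nonpositive. In particular, a nonnegative Neumann solution of $\partial_tn=\Delta n-Wn$ satisfies
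\[
\frac{d}{dt}\,n_t(\chi)\le n_t\big((\partial_t+\Delta-W)\chi\big)
\]
in the sense of measures. The inequality is reversed if $\chi$ is nonincreasing in $|p-q|$.
\end{description}
We also note that
\begin{equation}\label{eq:lap}
\chi=\exp\sqrt{1+\beta^2|p-q|^2}\quad\text{satisfies}\quad\Delta\chi\le(d+1)\beta^2\chi .
\end{equation}

The first lemma says that only strong recent selection can make an action rare.

\begin{lemma}\label{lem:lower}
Let $f$ solve (\ref{eq:single}) on $[t-T,t]$, where $0<T\le1$, and assume that $\sqrt T\int_{t-T}^t\|w\|\,ds\le K$. Then $x_a(t)\ge c\sqrt T$ for every action $a$.
\end{lemma}

\begin{proof}
We may take $t=T$. Start $X$ at $q$ and put $Z=T^{-1/2}\sup_{s\le T}|X_s-q|$. Take $\chi$ as in (\ref{eq:lap}) with $\beta=\ell/\sqrt T$, $\ell>0$. By (B), the process $e^{-(d+1)\beta^2s}\chi(X_s)$ is a supermartingale. Hence
\[
\Prob_q(Z\ge R)\le e^{1+(d+1)\ell^2-\ell R}\qquad\text{for all }\ell,R>0 .
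\]
So every exponential moment of $Z$ is bounded, uniformly in $q$ and $T$. Fix $R$ such that $\Prob_q(Z\le R)\ge3/4$ for all $q$ and $T$.

The set $\{p\in\Sx:|p-q|\le R\sqrt T,\ p_a\le\eta\sqrt T\}$ has volume at most $C\eta T^{d/2}$. By (A) we can fix $\eta>0$ so that the event $\{Z\le R,\ X_{T,a}\ge\eta\sqrt T\}$ has probability at least $1/2$. The variable $V=\int_0^Tw\cdot(X_s-q)\,ds$ satisfies $|V|\le CZ$. Therefore
\[
\E_q[X_{T,a}\,e^V]\ge\tfrac12\,\eta\sqrt T\,e^{-CR}\ge c\sqrt T\,\E_q[e^V].
\]
Multiply by $\exp\int_0^Tw\cdot q\,ds$, integrate against $f_0(dq)$, and use (\ref{eq:FK}).
\end{proof}

\begin{lemma}\label{lem:stat}
For constant $w$, the mean of the stationary solution of (\ref{eq:single}) satisfies
\[
\min_ax_a\ge c\,(1+\|w\|)^{-1/3},\qquad
\max_aw_a-w\cdot x\le C\,(1+\|w\|)^{2/3}.
\]
\end{lemma}

\begin{proof}
Put $b=(1+\|w\|)^{1/3}$. The first bound is Lemma \ref{lem:lower} with $T=b^{-2}$. Let $e$ be a vertex which maximizes $w\cdot p$. Since $w\cdot x$ is the largest eigenvalue of $\Delta+w\cdot p$, the Rayleigh quotient of $(1-b|p-e|)_+$ gives $w\cdot x\ge w\cdot e-C\|w\|/b-Cb^2$.
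\end{proof}

\section{General games}

\subsection{Stationary solutions}

In a general game some information sets may be reached too rarely for selection to act. We show that they are irrelevant: play can be corrected there without changing beliefs or incentives anywhere else.

\begin{lemma}\label{lem:repair}
Let $D_j\to0$, and let $x^j\to x$ be completely mixed profiles such that each $P_I(x^j)/D_j$ has a limit in $[0,\infty]$. Call $I$ \emph{tested} if this limit is infinite. Assume that at every tested $I$
\begin{align}
&P_I(x^j)\,x^j_{I,a}/D_j\to\infty\qquad\text{for all }a\in A_I,\label{eq:explore}\\
&\max_ag_{I,a}(x^j)-x^j_I\cdot g_I(x^j)\to0.\label{eq:exploit}
\end{align}
Then there is a sequential equilibrium $(\hat x,\hat\mu)$ such that $\hat x$ has the same outcome as $x$, and $\hat x_I=x_I$ at every tested $I$.
\end{lemma}

\begin{proof}
Freeze the behavior at the tested sets at $x^j$. Regard each untested $I$ as a separate player, who has the payoff of the owner of $I$ and the strategy set $\{p\in\Sx_I:\min_ap_a\ge1/j\}$. For large $j$ this game has an equilibrium, by Nash's theorem. Let $\hat x^j$ be the resulting completely mixed profile. Along a subsequence, $\hat x^j\to\hat x$, and the conditional probabilities $P_v/P_I$ under $x^j$ and $\hat x^j$ converge to $\mu_v$ and $\hat\mu_v$ respectively.

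The pair $(\hat x,\hat\mu)$ is consistent, and $\hat x_I=x_I$ at the tested sets. At an untested $I$, the vector $\hat x^j_I$ maximizes $p\cdot g_I(\hat x^j)$ over the restricted simplex. So $(\hat x,\hat\mu)$ satisfies (\ref{eq:oneshot}) there. Let now $I$ be tested.

\textit{The beliefs at $I$ are unchanged.} Let $v\in I$. If the path to $v$ meets no untested set, then $P_v(\hat x^j)=P_v(x^j)$. Otherwise let $v'$ be the first node of the path which lies in an untested set. Both $P_v(x^j)$ and $P_v(\hat x^j)$ are then at most
\[
P_{v'}(\hat x^j)=P_{v'}(x^j)=O(D_j)=o(P_I(x^j)).
\]
Hence $\hat\mu_v=\mu_v$ for all $v\in I$.

\textit{The continuation payoffs at $I$ are unchanged.} Let $v_0$ be any node with $P_{v_0}(x^j)/D_j\to\infty$. Every node reached from $v_0$ with positive probability under $x$ has the same property. If it is a decision node, it therefore lies in a tested set, where $\hat x$ and $x$ agree. So $x$ and $\hat x$ induce the same play from $v_0$. By (\ref{eq:explore}), this applies to $v_0=va$ whenever $v\in I$, $\mu_v>0$ and $a\in A_I$.

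It follows that
\[
\sum_{v\in I}\hat\mu_v\,U_I(va;\hat x)=\sum_{v\in I}\mu_v\,U_I(va;x)=\lim_jg_{I,a}(x^j),
\]
and (\ref{eq:exploit}) gives (\ref{eq:oneshot}) at $I$. Finally, taking for $v_0$ the root of the game shows that $x$ and $\hat x$ have the same outcome.
\end{proof}

A node $h$ \textit{starts a subgame} if no information set has nodes both inside and outside the subtree with root $h$. For a node $v$ other than the root, let $h(v)$ be the last node strictly before $v$ which starts a subgame.

\begin{theorem}[Sequential outcomes]\label{th:seq}
Consider (\ref{eq:model}) for a finite extensive game with perfect recall. Let $D_j\to0$, let $x^j$ be the mean profile of a stationary solution with $D=D_j$, and suppose that $x^j\to x$.
\begin{enumerate}
\item The outcome of $x$ is the outcome of a sequential equilibrium.
\item Suppose also that, for every nonterminal node $v$ other than the root, the path from $h(v)$ to $v$ contains at most two moves by players. Then $x$ itself is the profile of a sequential equilibrium.
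\end{enumerate}
\end{theorem}

\begin{proof}
The profiles $x^j$ are completely mixed. Pass to a subsequence along which every $r_I=P_I(x^j)/D_j$ has a limit in $[0,\infty]$. At a tested set, Lemma \ref{lem:stat} with $w=r_Ig_I(x^j)$ gives
\[
r_I\,x^j_{I,a}\ge c\,r_I^{2/3},\qquad
\max_ag_{I,a}(x^j)-x^j_I\cdot g_I(x^j)\le C\,r_I^{-1/3}
\]
for large $j$. So Lemma \ref{lem:repair} applies and proves the first statement.

For the second, we show by induction from the root that $P_v(x^j)/D_j\to\infty$ at every nonterminal node. Let $h=h(v)$ and $r=P_h(x^j)/D_j\to\infty$. Each information set in the subgame of $h$ has $r_I\le r$, so by Lemma \ref{lem:stat} each of its actions has probability at least $c\,r^{-1/3}$. Hence $P_v(x^j)/D_j\ge c\,r^{1/3}\to\infty$. All information sets are thus tested, and $\hat x=x$.
\end{proof}

The second statement covers games of perfect information, signaling games, and finitely repeated two-player games with observed actions.

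\subsection{A special case: three simultaneous moves}\label{sec:three}

The number two in Theorem \ref{th:seq} cannot be increased. Let three players choose simultaneously between Out, which pays $0$, and In, which pays $-1$. If all three choose In, a fourth player chooses between the payoffs $1$ and $0$. In the only sequential equilibrium he takes $1$.

By the second bound of Lemma \ref{lem:stat}, in a stationary solution each of the first three populations plays In with frequency at most $CD^{1/3}$. The fourth is therefore reached with probability at most $CD$, and its vector $w$ is bounded. By the first bound, it takes the payoff $0$ with frequency at least $c$, however small $D$ is.

\section{Games solvable by backward induction}

In this section the game has \textit{observed actions and at most two simultaneous movers}. This means that it is a finite tree of \textit{stages}. At each stage there is a move by chance, by one player, or by two players simultaneously, and the result is made public. If $I$ belongs to the stage $h$, then $P_I=P_h$. The function $g_I$ is a polynomial, defined for all profiles.

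We call such a game \textit{strictly solvable} if there are a pure profile $a^*$ and an ordering $I_1,\dots,I_N$ of the information sets with the following property. For each $I=I_i$, and each profile $x$ which agrees with $a^*$ at $I_1,\dots,I_{i-1}$,
\begin{equation}\label{eq:solvable}
g_{I,a^*_I}(x)>g_{I,a}(x)\qquad\text{for all }a\ne a^*_I .
\end{equation}
Then $a^*$ is the only subgame perfect equilibrium. Every game of perfect information with a unique subgame perfect equilibrium is strictly solvable: order the nodes from the leaves to the root. We write $e_I$ for the vertex of $\Sx_I$ given by $a^*_I$.

\subsection{Frequency of the stages}

The strength of selection at the stage $h$ is
\[
r_h(t)=P_h(x(t))/D,\qquad\text{so that}\qquad w_I=r_h\,g_I(x).
\]
We bound it from below on short windows of time. A continuous function $r\ge0$ is called \textit{$\beta$-frequent} on an interval if $\int_Jr\ge\beta$ for every subinterval $J$ of length $\beta^{-2}$. The constant $r=\beta^3$ is an example. The next lemma constructs a substitute for $r^{1/3}$ when $r$ varies quickly.

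\begin{lemma}\label{lem:scale}
Let $0<\beta\le B$, and let $r\le B^3$ be $\beta$-frequent on an interval with left endpoint $t_0$. The solution of
\[
b'=r-b^3,\qquad b(t_0)=\beta,
\]
satisfies $\beta/2\le b\le B$. If $T=1/(4b(t)^2)$ and $t-T\ge t_0$, then
\begin{equation}\label{eq:window}
\int_{t-T}^tr\,ds\le2b(t).
\end{equation}
\end{lemma}

\begin{proof}
By comparison $0<b\le B$. Moreover $(b^{-2})'\le2$, so $b\le\sqrt2\,b(t)$ on $[t-T,t]$. Integrating $r=b'+b^3$ gives $\int_{t-T}^tr\le(1+2^{3/2}/4)\,b(t)$, which proves (\ref{eq:window}).

Suppose that $b(t)<\beta/2$. Then $t-t_0\ge(b(t)^{-2}-\beta^{-2})/2\ge T>\beta^{-2}$. So (\ref{eq:window}) applies, and its left side is at least $\beta$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:freq}
Let $B=D^{-1/3}$. For a stage $h$ preceded by $k$ stages, let $\beta_h=B^{4^{-k}}$. There are times $t_h$, which tend to $0$ with $D$, such that for small $D$ and for every solution $r_h$ is $\beta_h$-frequent on $[t_h,\infty)$.
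\end{proposition}

\begin{proof}
We always have $r_h\le B^3$, with equality at the root, where we take $t_h=0$. Assume the statement for $h$, write $\beta=\beta_h$, and let $b$ be given by Lemma \ref{lem:scale} with $r=r_h$ and $t_0=t_h$. Let $h'$ be a stage which immediately follows $h$, and put $t_{h'}=t_h+\beta^{-2}$.

For $t\ge t_{h'}$ we have $T=1/(4b(t)^2)\le\beta^{-2}$, so (\ref{eq:window}) holds. Each population $I$ at the stage $h$ therefore satisfies $\sqrt T\int_{t-T}^t\|w_I\|\le C$. Lemma \ref{lem:lower} gives $x_{I,a}(t)\ge c/b(t)$ for all $a$. There are at most two such populations, and $b\ge1$ for small $D$. Hence
\[
r_{h'}\ge c\,\frac{r_h}{b^2}=c\Big(b-\Big(\frac1b\Big)'\Big)\qquad\text{on }[t_{h'},\infty).
\]
On an interval $J$ of length $\beta^{-1/2}$ this gives
\[
\int_Jr_{h'}\ge c\Big(\frac{\beta^{1/2}}2-\frac2\beta\Big)\ge\beta^{1/4}
\]
when $D$ is small. So $r_{h'}$ is $\beta^{1/4}$-frequent.
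\end{proof}

\subsection{Asymptotic behavior of the solutions}

We return to (\ref{eq:single}). Fix a vertex $e$, and put $z=p-e$ and $W(t,p)=-w(t)\cdot z$. Then $f=n/n(1)$, where $\partial_tn=\Delta n-Wn$. We show that frequent selection in favor of $e$ concentrates the population at every time, and not merely on average.

\begin{lemma}\label{lem:conc}
Let $2\le\beta\le B$ and $0<T\le1$. Suppose that on $[t_1-T,t_1]$ the function $r\le B^3$ is $\beta$-frequent and
\[
K^{-1}r(t)\,|z|\le W(t,p)\le K\,r(t)\,|z| .
\]
Put $\Lambda=(1+\log(B/\beta))/T$. Then every solution of (\ref{eq:single}) on this interval satisfies
\[
f_{t_1}\big(e^{\beta|z|}\big)\le e^{C\Lambda^2},\qquad |x(t_1)-e|\le C\Lambda^2/\beta .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:scale}, with time reversed, gives a function $b$ such that
\[
b'=b^3-r,\qquad b(t_1)=\beta,\qquad\beta/2\le b\le B .
\]
Put $\sigma=r/b$ and $\rho=b|z|$. Then $b'/b=b^2-\sigma$ and $K^{-1}\sigma\rho\le W\le K\sigma\rho$. With $\alpha=4(d+1)$, define
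\[
\psi=(b/\beta)^{2d}e^{-\rho^2},\qquad
\varphi=(b/\beta)^{-\alpha}\exp\sqrt{1+\beta^2|z|^2}.
\]
For the first function,
\[
\frac{(\partial_t+\Delta-W)\psi}{\psi}
\ge(2d-2\rho^2)(b^2-\sigma)+b^2(4\rho^2-2d)-K\sigma\rho\ge-\lambda\sigma,
\]
where $\lambda=2d+K^2/8$. For the second, (\ref{eq:lap}) and $\beta\le2b$ give
\[
(\partial_t+\Delta-W)\varphi\le\sigma\,(\alpha-\rho/K)\,\varphi .
\]
Let $L\ge1$. Where $\rho\le K(\alpha+\lambda+L)$ we have $\varphi\le e^{CL^2}\psi$, and elsewhere $\alpha-\rho/K\le-\lambda-L$. So, with a larger $C$,
\[
(\partial_t+\Delta-W)\varphi\le\sigma\big(-(\lambda+L)\varphi+e^{CL^2}\psi\big).
\]
By (B), the ratio $Y=n(\varphi)/n(\psi)$ satisfies $Y'\le\sigma(-LY+e^{CL^2})$. Therefore
\begin{equation}\label{eq:Y}
Y(t_1)\le e^{CL^2}+Y(s)\exp\Big(-L\int_s^{t_1}\sigma\Big),\qquad t_1-T\le s\le t_1 .
\end{equation}

It remains to choose $s$ and $L$. The simplex is bounded and $b\ge\beta/2\ge1$, so $Y(s)\le e^{C_1b(s)^2}$ with a constant $C_1\ge1$ independent of $L$. Let $G(s)=\int_s^{t_1}b^2$. Then
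\[
\int_s^{t_1}\sigma=G(s)+\log\frac{b(s)}\beta\ge G(s)-\log2,\qquad
\frac{G(t_1-T)}{G(t_1-T/2)}\le\frac{8B^2}{\beta^2}.
\]
The mean value theorem, applied to $\log G$, gives $s\in[t_1-T,t_1-T/2]$ with $b(s)^2\le5\Lambda G(s)$. For this $s$ and for $L=5C_1\Lambda$, inequality (\ref{eq:Y}) gives $Y(t_1)\le e^{CL^2}+2^L$. At time $t_1$ we have $\psi\le1$ and $\varphi\ge e^{\beta|z|}$, so the first bound follows. Jensen's inequality gives the second.
\end{proof}

For a stage $h$, let $m_1,\dots,m_k\in\{0,1,2\}$ be the numbers of players who deviate from $a^*$ at the successive stages on the path to $h$. We set
\begin{equation}\label{eq:kappa}
\kappa_h=\prod_{i=1}^k\Big(1-\frac{m_i}3\Big)>0,\qquad b_h=D^{-\kappa_h/3}.
\end{equation}

\begin{theorem}[Backward induction]\label{th:asym}
Consider (\ref{eq:model}) for a strictly solvable game with observed actions and at most two simultaneous movers.
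\begin{enumerate}
\item For all $\delta,\varepsilon>0$ there is $D_0>0$ such that, for $D<D_0$, every solution satisfies $|x_I(t)-e_I|\le\varepsilon$ for all $I$ and all $t\ge\delta$, that is, for $\tau\ge\delta/D$.
\item There is $t_*$, independent of $D$, such that for small $D$ every solution satisfies
\[
P_h(x(t))\asymp D^{1-\kappa_h},\qquad x_{I,a}(t)\asymp D^{\kappa_h/3}
\]
for all $t\ge t_*$, all stages $h$, all $I$ at the stage $h$ and all $a\ne a^*_I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=\min(1,\delta/(N+1))$, and take $D$ so small that all $t_h\le T$. We prove by induction on $i$ that $x_{I_i}(t)\to e_{I_i}$ as $D\to0$, uniformly in $t\ge(i+1)T$ and in the initial data. Let $I=I_i$ belong to the stage $h$. By (\ref{eq:solvable}), compactness and the induction hypothesis, the differences $g_{I,a^*_I}-g_{I,a}$, $a\ne a^*_I$, lie between two positive constants for $t\ge iT$ and small $D$. Hence
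\begin{equation}\label{eq:Wr}
W=r_h\sum_{a\ne a^*_I}(g_{I,a^*_I}-g_{I,a})\,p_a\asymp r_h\,|p-e_I| .
\end{equation}
Proposition \ref{prop:freq} and Lemma \ref{lem:conc} now give, for $t\ge(i+1)T$,
\[
|x_I(t)-e_I|\le C\,T^{-2}(1+|\log D|)^2/\beta_h .
\]
The right side tends to $0$, and the first statement is proved.

Take $\delta=1$, so that (\ref{eq:Wr}) holds for all $I$ and $t\ge1$. We prove the second statement by induction from the root, where $r_h=b_h^3$. Suppose that $r_h\asymp b_h^3$ from some time $t\ge1$ on, and let $I$ belong to $h$. Then $W\asymp b_h^3|p-e_I|$. Lemma \ref{lem:conc}, with $r\equiv b_h^3$, $\beta=B=b_h$ and $T=1$, gives $x_{I,a}\le C/b_h$ for $a\ne a^*_I$, starting one unit of time later. Lemma \ref{lem:lower} with $T=b_h^{-2}$ gives $x_{I,a}\ge c/b_h$. If $h'$ follows $h$ after $m$ deviations, we get $r_{h'}\asymp b_h^{3-m}=b_{h'}^3$. This completes the induction.
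\end{proof}

\subsection{Stability of the stationary solution}

We now compare two solutions, with constants independent of the scale. The proof adapts the coupling method for non-conservative semigroups; see \cite{BCGM}.

\begin{lemma}\label{lem:stab}
Let $b\ge2$ be a constant. Let $f$, $\tilde f$ solve (\ref{eq:single}) with coefficients $w$, $\tilde w$, and assume that $K^{-1}b^3|z|\le W,\tilde W\le Kb^3|z|$ for large $t$. Then, with $C$ independent of $b$,
\[
\limsup_{t\to\infty}\int_\Sx(1+b|z|)\,|f-\tilde f|\,dp\le C\,b^{-3}\limsup_{t\to\infty}\|w-\tilde w\| .
\]
\end{lemma}

\begin{proof}
We pass to the variable $y=bz\in\Omega=b(\Sx-e)$, multiply time by $b^2$, and keep the same letters. Now $K^{-1}|y|\le W,\tilde W\le K|y|$, and (A) holds on $\Omega$ with the same constants. By Lemma \ref{lem:conc}, $f_s(e^{|y|})$ and $\tilde f_s(e^{|y|})$ are at most $C$ for large $s$. We consider only such times. Let $Q_{s,t}$ be the Feynman--Kac kernel of $\Delta-W$. It acts on measures as $nQ_{s,t}$ and on functions as $Q_{s,t}\chi$.

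\textit{Step 1: an invariant class.} Put $\varphi=\sqrt{1+|y|^2}$, $\psi=e^{-|y|^2}$ and $Y(n)=n(\varphi)/n(\psi)$. There are constants $\lambda$, $C_0$ such that
\[
(\Delta-W)\psi\ge-\lambda\psi,\qquad(\Delta-W)\varphi\le-(\lambda+1)\varphi+C_0\psi .
\]
By (B), $Y'\le C_0-Y$ along the evolution. Fix a constant $L\ge8C_0$ so large that the class $\Cl$ of nonzero positive measures with $Y\le L$ contains $\psi\,dy$, $f_s$, and every measure between $\tilde f_s$ and $3\varphi\tilde f_s$. The class $\Cl$ is invariant, and
\begin{equation}\label{eq:half}
Y(nQ_{s,s+1})\le C_0+L\exp(-1)\le L/2\qquad\text{for }n\in\Cl .
\end{equation}
Each $n\in\Cl$ has at least half of its mass in $\Omega_L=\Omega\cap\{|y|\le2L\}$. Let $\nu$ be the uniform probability on $\Omega_L$, a set of volume $\asymp1$.

\textit{Step 2: bounds on the kernel.} The density of $Q_{s,s+1}$ is at most $k_1\le C$. By Jensen's inequality for the Brownian bridge, its value at $(y,y')$ is at least
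\[
k_1(y,y')\exp\Big(-\frac{K}{k_1(y,y')}\int_0^1\!\!\int_\Omega|\xi|\,k_\theta(y,\xi)\,k_{1-\theta}(\xi,y')\,d\xi\,d\theta\Big).
\]
By (A), this is at least $c$ on $\Omega_L\times\Omega_L$. Hence
\begin{equation}\label{eq:minor}
nQ_{s,s+1}\ge c\,n(1)\,\nu\qquad\text{for }n\in\Cl .
\end{equation}
Fix a final time $t$ and put $H_s=Q_{s,t}\psi$. By the symmetry of the heat kernel, $H_s\,dy$ is the evolution of $\psi\,dy$ under the time-reversed potential. So $H_s\,dy\in\Cl$, by Step 1. For $s\le t-1$ the kernel bounds give $H_s\le C\int H_{s+1}$ on $\Omega$, and $H_s\ge c\int H_{s+1}$ on $\Omega_L$. For $t-1\le s\le t$ we have $e^{-\lambda}\psi\le H_s\le1$. In both cases
\begin{equation}\label{eq:harnack}
\sup_\Omega H_s\le C\inf_{\Omega_L}H_s .
\end{equation}

\textit{Step 3: loss of memory.} Put $\Phi_s(n)=nQ_{s,t}/n(H_s)$. We claim that
\begin{equation}\label{eq:forget}
|\Phi_s(n)-\Phi_s(n')|(\varphi)\le Ce^{-c(t-s)}\qquad\text{for }n,n'\in\Cl .
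\end{equation}
Suppose that $n(H_s)=n'(H_s)=\zeta$ and $s\le t-1$. Since $W\ge0$, (\ref{eq:harnack}) gives $\zeta\le C\,n(1)\,\nu(H_{s+1})$, and likewise for $n'$. By (\ref{eq:minor}) there is a constant $\eta>0$ such that both $nQ_{s,s+1}$ and $n'Q_{s,s+1}$ are at least $2\eta\zeta\nu/\nu(H_{s+1})$.

Subtract $\eta\zeta\nu/\nu(H_{s+1})$ from both measures. Their difference is unchanged, and both integrals of $H_{s+1}$ become $(1-\eta)\zeta$. The ratio $Y$ at most doubles, so the new measures are in $\Cl$ by (\ref{eq:half}). We start with $\zeta=1$, repeat this $\lfloor t-s\rfloor$ times, and evolve up to time $t$. This writes $\Phi_s(n)-\Phi_s(n')$ as the difference of two measures of $\Cl$ whose integrals of $H_t=\psi$ equal $(1-\eta)^{\lfloor t-s\rfloor}$. The claim follows.

\textit{Step 4: perturbation.} Let $\epsilon>0$ and $s_0$ be such that $\omega=W-\tilde W$ satisfies $|\omega|\le\epsilon\varphi$ for $s\ge s_0$. Let $\tilde n$ solve $\partial_s\tilde n=\Delta\tilde n-\tilde W\tilde n$, with $\tilde f=\tilde n/\tilde n(1)$. By Duhamel's formula, $\frac{d}{ds}(\tilde n_sQ_{s,t})=(\omega\tilde n_s)Q_{s,t}$. Write
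\[
\omega\tilde n_s=\epsilon(n^+-n^-),\qquad n^+=(2\varphi+\omega/\epsilon)\,\tilde n_s,\qquad n^-=2\varphi\,\tilde n_s .
\]
Both $n^+$ and $n^-$ belong to $\Cl$, and
\[
\frac{d}{ds}\Phi_s(\tilde n_s)=\epsilon\sum_\pm\pm\frac{n^\pm(H_s)}{\tilde n_s(H_s)}\big(\Phi_s(n^\pm)-\Phi_s(\tilde n_s)\big).
\]
The two fractions are bounded, by (\ref{eq:harnack}) and $n^\pm(1)\le C\tilde n_s(1)$. We integrate over $[s_0,t]$ using (\ref{eq:forget}), and apply (\ref{eq:forget}) once more to $f_{s_0}$ and $\tilde f_{s_0}$. This gives
\[
\Big|\frac{f_t}{f_t(\psi)}-\frac{\tilde f_t}{\tilde f_t(\psi)}\Big|(\varphi)\le C\epsilon+Ce^{-c(t-s_0)} .
\]
Both measures on the left have mass at least $1$, and integral of $\varphi$ at most $L$. So the same bound, with a larger $C$, holds for $|f_t-\tilde f_t|(\varphi)$. Finally $|\omega|\le Cb^{-3}\|w-\tilde w\|\,|y|$, and the lemma follows.
\end{proof}

\begin{theorem}[Global stability]\label{th:global}
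Consider (\ref{eq:model}) for a strictly solvable game with observed actions and at most two simultaneous movers. For all sufficiently small $D$ there is exactly one stationary solution, and every solution converges to it in $L^1$ as $t\to\infty$. At the stage $h$, it plays each action other than the backward induction action with frequency $\asymp D^{\kappa_h/3}$.
\end{theorem}

\begin{proof}
Let $\tilde f$ be a stationary solution, given by Proposition \ref{prop:exist}, and let $f$ be any solution. Theorem \ref{th:asym} applies to both, and gives the last statement. For $I$ at the stage $h$ put
\[
\epsilon_I=\limsup_{t\to\infty}\int(1+b_h|p-e_I|)\,|f_I-\tilde f_I|\,dp<\infty .
\]
Let $\epsilon=\max_I\epsilon_I$ and $b_*=\min_hb_h$. The bounds that follow are on upper limits as $t\to\infty$.

We have $|x_I-\tilde x_I|\le\epsilon_I/b_h$, and all the coordinates of $x_I$ and $\tilde x_I$ are at least $c/b_h$. Hence $|\log x_{I,a}-\log\tilde x_{I,a}|\le C\epsilon_I$. Write $J<h$ if $J$ belongs to a stage on the path to $h$, other than $h$. The function $r_h$ is a constant times a product of coordinates of the $x_J$ with $J<h$, and $r_h\asymp\tilde r_h\asymp b_h^3$. Since $g_I$ is a polynomial, we obtain
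\[
|r_h-\tilde r_h|\le C\,b_h^3\sum_{J<h}\epsilon_J,\qquad
\|g_I(x)-g_I(\tilde x)\|\le C\epsilon/b_* .
\]
By (\ref{eq:Wr}), Lemma \ref{lem:stab} applies with $b=b_h$ and $w=r_hg_I$. It gives
\[
\epsilon_I\le C\sum_{J<h}\epsilon_J+C\epsilon/b_* .
\]
By induction from the root, $\epsilon\le C\epsilon/b_*$. Since $b_*\to\infty$ as $D\to0$, we get $\epsilon=0$ for small $D$. This proves convergence, and therefore uniqueness.
\end{proof}

The game of Section \ref{sec:three} satisfies (\ref{eq:solvable}). So convergence to $a^*$ at every stage can fail when three players move simultaneously.

\subsection{Examples}

In the \textit{Ultimatum minigame} of \cite{GBS}, a high offer is always accepted, while the responder may reject a low offer at a loss to both players. With pure strategies and suitable ratios of the mutation rates, high offers backed by this threat remain stable as mutations vanish. For (\ref{eq:model}), with any fixed ratios and small $D$, every solution approaches a state in which high offers and rejections both have frequency $\asymp D^{1/3}$.

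In the \textit{Centipede game}, backward induction prescribes stopping at every node. In the long run, the node that follows $k$ passes is reached with probability $\asymp D^{1-(2/3)^k}$, and its population passes with frequency $\asymp D^{(2/3)^k/3}$.

In the \textit{finitely repeated Prisoner's Dilemma}, defection is strictly dominant at a stage once all later populations defect. The game is therefore strictly solvable, and defection is selected after every history. After $k$ rounds of mutual cooperation, cooperation has frequency $\asymp D^{3^{-k-1}}$. Far from the equilibrium path the limit is thus approached very slowly in $D$.

\section{Two-action games with general mutations}

Assume now that every information set has two actions, labelled $0$ and $1$ in an arbitrary way. We identify a mixed strategy with the probability $p$ of the action $1$. Let $E$ be a compact set with $\{0,1\}\subset E\subset[0,1]$. In every population we replace the Brownian motion in (\ref{eq:FK}) by a conservative Feller process $X$ on $E$, with right-continuous paths. We assume that $X$ is \textit{irreducible}, in the sense that $\Prob_q(X_t\in O)>0$ for all $q\in E$, $t>0$ and nonempty open $O\subset E$. By lower semicontinuity, the infimum of this probability over $q$ is positive too.

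The time at which $X$ first leaves its starting point $q$ is either exponentially distributed or almost surely zero. In the second case $q$ is called \textit{instantaneous}. Both endpoints are instantaneous for the reflected Brownian motion. No point is instantaneous for a jump process with bounded rates, and in particular for the pure strategies model $E=\{0,1\}$.

For a real number $w$ put $Q^w_t\chi(q)=\E_q[\chi(X_t)\exp(w\int_0^tX_s\,ds)]$. A probability measure $f$ with mean $m$ is stationary for the payoff difference $w$ when it is an eigenmeasure of this semigroup. Differentiating the mass at $t=0$ identifies the eigenvalue:
\begin{equation}\label{eq:eigen}
fQ^w_t=e^{wmt}f,\qquad t\ge0 .
\end{equation}
A stationary solution of the system is a family $(f_I)$ which satisfies (\ref{eq:eigen}) with $w=(u_{I,1}(x)-u_{I,0}(x))/D$.

\begin{theorem}\label{th:feller}
For an irreducible Feller mutation process as above, the following are equivalent.
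\begin{enumerate}
\item In every finite extensive game with perfect recall and two actions at each information set, every limit of mean profiles of stationary solutions as $D\to0$ has the outcome of a sequential equilibrium.
\item Both $0$ and $1$ are instantaneous.
\end{enumerate}
\end{theorem}

\begin{proof}
By irreducibility, every solution of (\ref{eq:eigen}) charges all nonempty open sets and satisfies
\begin{equation}\label{eq:bounded}
\min(m,1-m)\ge c\,e^{-2|w|}.
\end{equation}

\textit{The second statement implies the first.} We claim that
\begin{equation}\label{eq:load}
m\to0\quad\text{and}\quad|w|\,m\to\infty\qquad\text{as }w\to-\infty .
\end{equation}
Let $\varepsilon>0$ and $O=E\cap[0,\varepsilon)$. By the Feller property there is $T>0$ such that, from any point of $O$, the process stays below $2\varepsilon$ up to time $T$ with probability at least $1/2$. After a further time $\varepsilon T$ it is in $O$ with probability bounded below. Hence
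\[
Q^w_{(1+\varepsilon)T}1_O\ge c_\varepsilon\,e^{-3\varepsilon T|w|}\,1_O .
\]
Integrating against $f$ and using (\ref{eq:eigen}) gives $\limsup m\le3\varepsilon$. So $m\to0$.

Next, $e^{-|w|m}\le\sup_qQ^w_11(q)$. As $w\downarrow-\infty$, the continuous functions $Q^w_11$ decrease to $\Prob_q(X\equiv0\text{ on }[0,1))$. This limit vanishes for all $q$, because $0$ is instantaneous. By Dini's theorem the convergence is uniform, and (\ref{eq:load}) is proved. In the same way $m\to1$ and $w(1-m)\to\infty$ as $w\to+\infty$.

Take now stationary profiles $x^j\to x$ with $D_j\to0$. They are completely mixed by (\ref{eq:bounded}). Pass to a subsequence along which all the ratios $r_I=P_I(x^j)/D_j$ and all the payoff differences $w_I$ have finite or infinite limits. Let $r_I\to\infty$. If $w_I$ stays bounded, then (\ref{eq:bounded}) gives (\ref{eq:explore}), and $g_{I,1}-g_{I,0}=w_I/r_I\to0$ gives (\ref{eq:exploit}). If $|w_I|\to\infty$, both conditions follow from (\ref{eq:load}) or its mirror image, since $r_I\ge c|w_I|$. Lemma \ref{lem:repair} gives the conclusion.

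\textit{The first statement implies the second.} Suppose, by symmetry, that $0$ is not instantaneous. Then $\Prob_0(X\equiv0\text{ on }[0,t])=e^{-\gamma t}$ for some $0<\gamma<\infty$. The growth bound $\lambda(w)=\lim_tt^{-1}\log\sup_qQ^w_t1(q)$ is Lipschitz in $w$, and $\lambda(w)\ge-\gamma$.

A positive strongly continuous semigroup on $C(E)$ has a probability eigenmeasure for its growth bound \cite[B-III, Theorem 1.6]{nagel}. So for $w<0$ there is a solution of (\ref{eq:eigen}) with mean $m(w)=\lambda(w)/w$. This mean is continuous in $w$, and
\[
0<m(w)\le\gamma/|w| .
\]
The upper bound is Haldane's principle, and we use it as in \cite{GBS}. By (\ref{eq:bounded}), $c_0=\inf\{m(w):-\gamma\le w<0\}$ is positive.

Consider the following game. The first player chooses Out, with payoffs $(0,0)$, or In. After In, the second player chooses Yield, with payoffs $(1,0)$, or Fight, with payoffs $(1-2/c_0,-1)$. The only sequential equilibrium is (In, Yield). Give the label $1$ to In and to Fight, and call their frequencies $x_1$ and $x_2$. We obtain a stationary solution whenever
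\[
x_1=m\Big(\frac{1-2x_2/c_0}{D}\Big),\qquad x_2=m\Big(-\frac{x_1}D\Big).
\]
For $x_2\in[c_0,1]$ the first formula gives $0<x_1\le\gamma D$, and the second then returns a value in $[c_0,1]$. This continuous map of $[c_0,1]$ into itself has a fixed point for every $D$. As $D\to0$, the outcomes of the corresponding stationary solutions tend to Out.
\end{proof}

\section{Conclusions}

With one population at each information set, diffusion of mixed strategies supplies the small mistakes on which the theory of equilibrium refinement is built. They vanish with the mutation rate, yet they are frequent enough for selection to test every threat that matters. Limits of stationary solutions therefore have sequential outcomes in all finite games with perfect recall. In strictly solvable games with observed actions and at most two simultaneous movers, small mutations lead close to backward induction from every initial state.

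Two questions are left open. Outside the class of Section 4 we do not claim that solutions converge, and it would be useful to know which sequential outcomes are limits of stable stationary solutions. One may also give each player a single population, whose individuals inherit a whole behavior strategy. If a player can move twice in one play, fitness is then no longer affine in the inherited trait, and the estimates above do not apply as they stand.

\end{document}
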